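# Multi-Parameter Quantum Composite Hypothesis Testing and Unitary Tomography with Small Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of high confidence depends on the dimension in quantum testing and estimation. Answering a question of Liu and Wang (NeurIPS 2026), we prove a multi-parameter Remez principle that turns any analytic disc into a query lower bound. For the phase oracle of a normed space $X$, the principle gives the exact Stein exponent of every test with a compact null and an open alternative. It also shows that the coefficient of $\log(1/\delta)/\varepsilon$ in the complexity of estimation is, up to universal constants, the norm of the $X$-valued Hilbert transform. We then settle the following problems for $d$-dimensional unitaries, with accuracy $\varepsilon$ and error probability $\delta$:

- Tomography in diamond distance takes $\Theta\big((d^2+\log d\cdot\log(1/\delta))/\varepsilon\big)$ queries. This improves both the best upper bound and the best lower bound.
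- Without inverse queries, tomography takes $\Theta\big((d^2+d\log(1/\delta))/\varepsilon\big)$ queries. Inverses therefore reduce the cost of confidence exponentially.
- Estimating all eigenvalues takes $\Theta\big((d+\log d\cdot\log(1/\delta))/\varepsilon\big)$ queries.

## 1 Introduction

In many statistical problems, the cost of very high confidence does not depend on the dimension. Learning a distribution on $n$ points takes $\Theta((n+\log(1/\delta))/\varepsilon^2)$ samples, and identity testing takes $\Theta((\sqrt{n\log(1/\delta)}+\log(1/\delta))/\varepsilon^2)$ samples [DGPP18]. As $\delta\to0$, both cost about as much as estimating the bias of one coin.

For quantum query algorithms, the counterpart of one coin is one phase. Mande and de Wolf [MdW23] used the Remez inequality to show that estimating a phase takes $\Theta(\log(1/\delta)/\varepsilon)$ queries. Liu and Wang [LW26] extended the argument to composite hypotheses along one-parameter oracle families. They asked for a higher-dimensional Remez principle, and for an understanding of when black-box error reduction can be improved.

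Unitary tomography is a basic test case. Its complexity at constant error is $\Theta(d^2/\varepsilon)$, with or without inverse queries [HKOT23]. For error probability $\delta$, the best upper bound we know is $O((d^2+d\log(1/\delta))/\varepsilon)$ [QFT26], while the one-parameter method raises the lower bound only to $\Omega((d^2+\log(1/\delta))/\varepsilon)$.

In this paper, we give a multi-parameter principle together with matching algorithms. Neither of the two bounds above is tight when inverses are available: the correct coefficient of $\log(1/\delta)/\varepsilon$ is $\log d$.

### 1.1 Main results

**Definition 1.1 (Multi-parameter oracles).** Let $\Lambda\subseteq\mathbb R^m$ be a compact set containing $0$. A family of unitaries indexed by $\theta\in\mathbb R^m$ *has frequencies in $\Lambda$* if it is a finite sum $\sum_{\xi\in\Lambda}A_\xi e^{i\xi\cdot\theta}$ with fixed matrices $A_\xi$. Write $h_\Lambda(y)=\max_{\xi\in\Lambda}(-\xi\cdot y)$.

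The *phase oracle* of a normed space $X=(\mathbb R^m,\|\cdot\|)$ is $|\xi\rangle\mapsto e^{i\xi\cdot\theta}|\xi\rangle$. Here $\xi$ ranges over a finite subset, chosen by the algorithm, of the dual unit ball $B^*$. For this oracle, $\Lambda=B^*$ and $h_\Lambda(y)=\|y\|$.

The families of [LW26] are the case $m=1$, $\Lambda=\{-1,0,1\}$. Our hard instances are priors built from complex values of the parameter.

**Definition 1.2 (Analytic discs).** An *analytic disc* is a $\mathbb C^m$-valued map $z$ that is holomorphic near the closed unit disc. Its *center* is $z(0)$. Given $z$, write $x+iy=z(\zeta)$ with $\zeta$ uniform on the unit circle. Let $\nu_z$ be the law of $x+\mathsf c\,y$, where $\mathsf c$ is an independent standard Cauchy variable.

**Theorem 1.3 (Multi-parameter Remez principle).** *Suppose an algorithm makes $T$ queries, each with frequencies in $\Lambda$. Suppose it has Type-I error at most $\alpha\in(0,1)$ on $\Theta_0\subseteq\mathbb R^m$ and Type-II error at most $\beta\in(0,1)$ on a Borel set $\Theta_1\subseteq\mathbb R^m$. Then every analytic disc $z$ centered in $\Theta_0$ satisfies*
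$$2T\,\mathbb E\,h_\Lambda(y)\ \ge\ \nu_z(\Theta_1)\log\frac1\beta-\log\frac1{1-\alpha}.$$

For the phase oracle, this bound is asymptotically exact. Call $E\ge0$ *achievable* if, for every compact $K\subseteq\Theta_1$, there are $T$-query tests with two properties. Their Type-I error tends to $0$ uniformly on $\Theta_0$ as $T\to\infty$, and their Type-II error on $K$ is at most $e^{-ET}$ for all large $T$. The *Stein exponent* is the supremum of the achievable values.

**Theorem 1.4 (Exact error exponent).** *Let $\Theta_0$ be compact and $\Theta_1$ be open, and suppose they are nonempty and disjoint. For the phase oracle of $X$, the Stein exponent equals*
$$\inf\left\{\frac{2\,\mathbb E\|y\|}{\nu_z(\Theta_1)}\ :\ z\text{ an analytic disc},\ z(0)\in\Theta_0,\ \nu_z(\Theta_1)>0\right\}.$$

The next theorem is non-asymptotic. Let $\kappa(X)$ be the least constant such that
$$\mathbb E\|x\|^2\le\kappa(X)^2\,\mathbb E\|y\|^2\qquad\text{for all analytic discs centered at }0.$$
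This is the norm of the Hilbert transform on mean-zero functions in $L^2(\mathbb T;X)$. Replacing $z$ by $iz$ shows that $\kappa(X)\ge1$. Equality holds for Euclidean norms.

**Theorem 1.5 (The cost of confidence in any norm).** *Let $\varepsilon,\delta\in(0,1/100]$, and consider the phase oracle of an $m$-dimensional space $X$ with $\|\theta\|\le1$. Let $Q$ be the query complexity, with error probability $\delta$, of either estimating $\theta$ to within $\varepsilon$ or testing $\theta=0$ against $\|\theta\|\ge\varepsilon$. There are universal constants $c,C>0$ such that*
$$c\,\kappa(X)\,\frac{\log(1/\delta)}{\varepsilon}\ \le\ Q\ \le\ C\,\kappa(X)\,\frac{m+\log(1/\delta)}{\varepsilon}.$$
*In particular, $Q=\Theta(\kappa(X)\log(1/\delta)/\varepsilon)$ for $\delta\le e^{-m}$.*

By the theorems of Burkholder [Bur83] and Bourgain [Bou83], this coefficient stays bounded over the finite-dimensional subspaces of a Banach space exactly when that space has the unconditional martingale difference (UMD) property.

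**Relation to earlier work.** The degree counting behind Theorem 1.3 is that of [BBC+01, MdW23, LW26]. For hypotheses at distance $\varepsilon$, the exceptional set in [LW26] has measure $\Omega(\varepsilon)$, so that bound cannot exceed $O(\log(1/\delta)/\varepsilon)$. For a single phase, Imai and Hayashi [IH09] related optimal tail probabilities to the concentration of band-limited functions. For copies of a quantum state, which is a different model, composite exponents are known to differ from pairwise ones [BBH21, MSW22].

### 1.2 Applications

In the applications, $U$ is an unknown $d\times d$ unitary, $d\ge2$, and $\varepsilon,\delta\in(0,1/100]$. As in [LW26], a query is $U$, $U^\dagger$, or a controlled version of either. "Without inverses" means that only $U$ and controlled-$U$ are allowed. From now on, $L=\log(1/\delta)$.

| Problem | Prior results | This paper |
|---|---|---|
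| Tomography | $\Omega(\frac{d^2+L}{\varepsilon})$ [HKOT23, MdW23], $O(\frac{d^2+dL}{\varepsilon})$ [QFT26] | $\Theta(\frac{d^2+L\log d}{\varepsilon})$ |
| Tomography without inverses | same as above | $\Theta(\frac{d^2+dL}{\varepsilon})$ |
| Spectrum estimation | $O(\frac{d\log^2d}{\varepsilon})$ at constant error [HKOT23] | $\Theta(\frac{d+L\log d}{\varepsilon})$ |
| Certification, $L\ge d/\log d$ | $\Omega(\frac L\varepsilon)$ [MdW23], $O(\frac{\sqrt d\,L}{\varepsilon})$ [JO26] | $\Theta(\frac{L\log d}{\varepsilon})$ |

**Unitary tomography.** The task is to output a unitary whose channel is within $\varepsilon$ of that of $U$ in diamond norm.

**Theorem 1.6.** *Unitary tomography with error probability $\delta$ has query complexity $\Theta((d^2+L\log d)/\varepsilon)$. Without inverses, it has query complexity $\Theta((d^2+dL)/\varepsilon)$.*

The term $d^2/\varepsilon$ in the lower bounds is due to [HKOT23]. The upper bound without inverses is due to [QFT26]; see also [MB25, HLY26]. We prove the upper bound with inverses and both $\delta$-dependent lower bounds.

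**Spectrum estimation and certification.** In spectrum estimation, the task is to output $d$ numbers that match the eigenvalues of $U$, with multiplicity and in some order, each to within $\varepsilon$. In certification, the task is to decide whether the channel of $U$ is the identity or is at diamond distance at least $\varepsilon$ from it.

**Theorem 1.7.** *Spectrum estimation with error probability $\delta$ has query complexity $\Theta((d+L\log d)/\varepsilon)$. Certification requires $\Omega(L\log d/\varepsilon)$ queries, and this is tight for $L\ge d/\log d$. Without inverses, certification requires $\Omega(dL/\varepsilon)$ queries.*

The spectrum estimator of [HKOT23] listed in the table uses a weaker access model and finds the eigenphases up to a common shift.

### 1.3 Techniques

**Lower bounds from analytic discs.** The logarithm of the acceptance probability extends to a plurisubharmonic function of $\theta\in\mathbb C^m$. Its growth is controlled by the number of queries times the size of $\operatorname{Im}\theta$. A disc with large real part and small imaginary part therefore gives a strong lower bound. The Hilbert transform measures how unbalanced a disc can be. For unitaries, we use rotated copies of $\sum_k\zeta^k/k$, whose real part reaches order $\log d$ while its imaginary part stays bounded. Without inverses only one sign of the imaginary part is charged, and the Fejér kernel gives a factor of order $d$.

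**Algorithms from plurisubharmonic functions.** If no good disc exists, Poletsky's theorem supplies a plurisubharmonic function that witnesses this. Hörmander's theorem turns that function into a probe state for Jordan's gradient algorithm [Jor05]. For this step we adapt the weight from Nazarov's proof of the Bourgain–Milman inequality [Naz12]. The link between Hilbert transform bounds and plurisubharmonic functions is classical; see [OY21].

**Instantiating the framework.** The general construction would give $d^2\log d$ as the dimension term for tomography. To remove the logarithm, we build an explicit probe for the maximum norm from products of sinc functions, in the manner of Ingham [Ing34]. We lift it to a function of the eigenvalues of a matrix and multiply by a band-limited Gaussian. Bandwidths add under multiplication, so the dimension and confidence terms add. The simulation of phase oracles follows [HWM+22, vACGN23].

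### 1.4 Discussion

All bounds here count queries, and we make no claim about gate complexity. Three questions remain open.

First, the two sides of Theorem 1.5 match only when $L=\Omega(m)$. Theorems 1.6 and 1.7 suggest that, for every norm, estimation costs the constant error complexity plus $\kappa(X)L/\varepsilon$, up to constants.

Second, Theorem 1.4 concerns commuting oracles. For general unitaries we determine the worst-case exponent only up to a constant factor.

Third, we do not settle certification in the range $1\ll L\ll d/\log d$.

## 2 Preliminaries

A $T$-query algorithm alternates $T$ queries with oracle-independent unitaries and ends with a POVM. Intermediate measurements can be deferred.

The unit ball of $X$ is $B$, and the dual norm is $\|\cdot\|_*$. We extend the norm to $\mathbb C^m$ by $\|z\|=\max_{\xi\in B^*}|\xi\cdot z|$, so that
$$\max(\|x\|,\|y\|)\le\|x+iy\|\le\|x\|+\|y\|.$$
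The Euclidean norm is $|\cdot|$. We write $\Omega_r=\{z:\|\operatorname{Im}z\|<r\}$ and $\operatorname{sinc}t=(\sin t)/t$. A function is *plurisubharmonic* (psh) if it is upper semicontinuous and subharmonic on complex lines. Our Fourier convention is $f(x)=(2\pi)^{-m/2}\int\hat f(\xi)e^{i\xi\cdot x}d\xi$.

We use four known results.

**Theorem 2.1 (Poletsky [Pol91]; also [BS92]).** *Let $\phi$ be a real, upper semicontinuous function that is bounded below on a domain $\Omega\subseteq\mathbb C^m$. Let $u(w)$ be the infimum of $\mathbb E\,\phi(z(\zeta))$ over analytic discs in $\Omega$ centered at $w$. Then $u$ is psh and $u\le\phi$.*

We call $u$ the *envelope* of $\phi$.

**Theorem 2.2 (Hörmander [Hör65, Theorem 2.2.1′]).** *Let $\Omega\subseteq\mathbb C^m$ be open and convex, let $\varphi$ be psh on $\Omega$, and let $\tau>0$. Put $\Phi=\varphi+2\tau|\operatorname{Im}z|^2$. For every $\bar\partial$-closed $(0,1)$-form $\omega$ with $\int_\Omega|\omega|^2e^{-\Phi}<\infty$, there is a function $v$ with $\bar\partial v=\omega$ and*
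$$\int_\Omega|v|^2e^{-\Phi}\le\tau^{-1}\int_\Omega|\omega|^2e^{-\Phi}.$$

**Theorem 2.3 (Paley–Wiener [SW71, Chapter III, Theorem 2.3]).** *Let $f$ be holomorphic on $\Omega_r$ with $\sup_{\|y\|<r}\int|f(x+iy)|^2dx<\infty$. Then, for $\|y\|<r$,*
$$\int|f(x+iy)|^2dx=\int|\hat f(\xi)|^2e^{-2\xi\cdot y}d\xi.$$

**Theorem 2.4 (Hamiltonian simulation [LC19, GSLW19]).** *Suppose a unitary $V$ block-encodes a Hermitian matrix $A$, meaning that $A$ is its top-left block. Then $e^{itA}$ can be implemented to diamond distance $\eta\le1/2$ with $O(|t|+\log(1/\eta))$ controlled uses of $V$ and $V^\dagger$.*

## 3 Multi-Parameter Composite Hypothesis Testing

### 3.1 The Remez principle

*Proof of Theorem 1.3.* After dilating the measurement, let $a(\theta)$ be the projection of the final state onto the outcomes that accept the null hypothesis. It is a finite sum $\sum_\omega a_\omega e^{i\omega\cdot\theta}$ with fixed vectors $a_\omega$, where each $\omega$ is a sum of $T$ elements of $\Lambda$. Hence $a$ is entire, and $u=\log|a|^2$ is psh on $\mathbb C^m$. We have $u\le0$ on $\mathbb R^m$, $u\le\log\beta$ on $\Theta_1$, and $u\ge\log(1-\alpha)$ on $\Theta_0$.

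Fix $x,y\in\mathbb R^m$. Since $Th_\Lambda(y)+\omega\cdot y\ge0$ for every $\omega$, the entire function
$$t\mapsto e^{itTh_\Lambda(y)}a(x+ty)$$
is bounded on the closed upper half-plane. The logarithm of its squared norm at $t=i$ is therefore at most the Poisson integral of its boundary values. The Poisson kernel at $i$ is the Cauchy density, so
$$u(x+iy)\ \le\ 2Th_\Lambda(y)-\Pr[x+\mathsf c\,y\in\Theta_1]\,\log\frac1\beta.\tag{1}$$
Finally, $u\circ z$ is subharmonic, so $\log(1-\alpha)\le u(z(0))\le\mathbb E\,u(z(\zeta))$. Substituting (1) proves the theorem. ∎

The following estimate controls the Cauchy variable in explicit examples.

**Lemma 3.1.** *For $w=x+iy\in\mathbb C$, we have $|w|/2\le|x+\mathsf c\,y|\le3|w|$ with probability at least $1/5$.*

*Proof.* By symmetry, assume $x,y\ge0$. Both inequalities hold when $1/2\le\mathsf c\le2$. This event has probability $(\arctan2-\arctan\frac12)/\pi>1/5$. ∎

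For $\alpha=\beta=\delta\le1/100$, we have $\log\frac1{1-\delta}\le L/400$. In this case Theorem 1.3 gives
$$\nu_z(\Theta_1)\ge\frac15\quad\Longrightarrow\quad T\,\mathbb E\,h_\Lambda(y)\ge\frac L{12}.\tag{2}$$

### 3.2 Probe states

An *$(R,S,\delta)$-window* for $X$ is a unit vector $f\in L^2(\mathbb R^m)$ such that
$$\int_{\|x\|>R}|f|^2\le\delta\qquad\text{and}\qquad\int_{\|\xi\|_*>S}|\hat f|^2\le\delta.$$
A dilation turns it into an $(R/\lambda,\lambda S,\delta)$-window, for any $\lambda>0$.

Its *truncation* is obtained by restricting $\hat f$ to $SB^*$ and renormalizing. This moves $f$ by at most $\sqrt{2\delta}$ in $L^2$. The truncation is entire, and its $L^2$ norm on $\mathbb R^m+iy$ is at most $e^{S\|y\|}$.

**Lemma 3.2.** *Let $0<\delta\le1/2$, and let $f$ be a unit vector with $\int_{\|\xi\|_*>S}|\hat f|^2\le\delta$. If $\theta$ lies in a known bounded set, then $\lceil S\rceil$ phase queries produce an estimate $\hat\theta$ such that, for every Borel set $A$,*
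$$\Pr[\theta-\hat\theta\in A]\le2\int_A|f|^2+8\delta.$$

*Proof.* The state $\hat f(\xi)e^{i\xi\cdot\theta}$ is the Fourier transform of $f(\cdot+\theta)$. Measure position and let $\hat\theta$ be the negative of the outcome. Then $\theta-\hat\theta$ has density $|f|^2$.

To prepare an approximation of this state, truncate $f$ and partition $SB^*$ into finitely many cells. In the phase factor, replace $\xi$ by a representative $\xi_j$ of its cell. For small enough cells, the two changes move the state by at most $2\sqrt\delta$, uniformly in $\theta$.

The normalized nonzero restrictions of $\hat f$ to the cells are orthonormal. Label them by $\xi_j/\lceil S\rceil\in B^*$. The modified state is then obtained by applying the oracle $\lceil S\rceil$ times to a fixed state, and the position measurement restricts to a POVM on their span. The event has probability at most $\big((\int_A|f|^2)^{1/2}+2\sqrt\delta\big)^2$, which gives the claim. ∎

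Consequently, an $(R,S,\delta)$-window gives an estimator with accuracy $\varepsilon$ and error probability $10\delta$ that makes $\lceil RS/\varepsilon\rceil$ phase queries.

The queries are used only to evolve under $\sum_\xi(\xi\cdot\theta)|\xi\rangle\langle\xi|$. Suppose another oracle block-encodes this matrix with $O(1)$ queries. Theorem 2.4 then gives error probability $11\delta$ with
$$O(RS/\varepsilon+L)\tag{3}$$
queries to that oracle.

The next lemma converts a psh function into a probe state.

**Lemma 3.3.** *Let $0<\gamma\le r$. Let $\varphi$ be psh on $\Omega_{r+2\gamma}$, with $\varphi(0)\ge0$ and $\varphi\le\varphi_{\max}<\infty$. Put $J=(Cr/\gamma)^{4m}$ for a suitable universal constant $C$. Then there is a unit vector $f\in L^2(\mathbb R^m)$ such that, for every Borel set $A\subseteq\mathbb R^m$, every $S>0$ and every $\eta\in(0,1/2]$,*
$$\int_A|f|^2\le J\sup_{\operatorname{dist}(w,A)<2\gamma}e^{\varphi(w)},\tag{4}$$
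$$\int_{\|\xi\|_*>S}|\hat f|^2\le(3/\eta)^mJ\,e^{\varphi_{\max}-2(1-\eta)rS}.\tag{5}$$

*Proof.* The statement is invariant under linear changes of coordinates. By John's theorem, we may assume $\|x\|\le|x|\le\sqrt m\,\|x\|$ on $\mathbb R^m$. Then $\|z\|\le|z|$ on $\mathbb C^m$. Let $V=\operatorname{vol}B$ and $s=r+\gamma$. On $\Omega_s$, define
$$\tilde\varphi(z)=\max_{\|w\|\le\gamma}\varphi(z+w),\qquad\psi(z)=\log\max_{\xi\in B^*}\Big|\tanh\frac{\pi\,\xi\cdot z}{4s}\Big|.$$
Both are upper semicontinuous suprema of psh functions, so both are psh. Also $\tilde\varphi(z)\ge0$ for $\|z\|\le\gamma$.

The function $\tanh$ maps the strip $|\operatorname{Im}t|<\pi/4$ onto the unit disc. Its inverse has nonnegative Taylor coefficients, so $|\tanh t|\ge\tanh|t|$ on the strip. It follows that $\psi\le0$, that $e^{\psi(z)}\ge\gamma/(3s)$ for $\|z\|\ge\gamma/2$, and that $\psi(z)\le\log|z|+O(1)$ near $0$.

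*Constructing a holomorphic function.* Let $\chi(z)=\min(1,\max(0,2-2\|z\|/\gamma))$. Its support has volume at most $\gamma^{2m}V^2$. The form $\bar\partial\chi$ has norm at most $1/\gamma$ and is supported on $\gamma/2\le\|z\|\le\gamma$.

Apply Theorem 2.2 with weight $\tilde\varphi+2m\psi$ and $\tau=s^{-2}$. Since $2\tau|\operatorname{Im}z|^2\le2m$ on $\Omega_s$, we obtain $v$ with $\bar\partial v=\bar\partial\chi$ and
$$\int_{\Omega_s}|v|^2e^{-\tilde\varphi-2m\psi}\le e^{2m}(s/\gamma)^2(3s/\gamma)^{2m}\gamma^{2m}V^2.$$
The function $F=\chi-v$ is holomorphic. Near $0$, the function $v=1-F$ is continuous, and $e^{-\tilde\varphi-2m\psi}$ is not integrable. Hence $v(0)=0$ and $F(0)=1$. Using $\psi\le0$, we get
$$\int_{\Omega_s}|F|^2e^{-\tilde\varphi}\le J_0\gamma^{2m}V^2,\qquad J_0=(C_0r/\gamma)^{4m},$$
for a universal constant $C_0$.

*Restricting to a real slice.* Let $D=\{w\in\mathbb C^m:\|w\|<\gamma/4\}$. Then $D\subseteq\frac\gamma4(B+iB)$ and $\operatorname{vol}D\ge(\gamma/8)^{2m}V^2$. Since $D$ is the ball of a complex norm, the mean value property gives
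$$|F(z)|^2\le\frac1{\operatorname{vol}D}\int_{z+D}|F|^2.\tag{6}$$
Fix $y$ with $\|y\|<r+\gamma/2$, and integrate (6) over $z\in A+iy$. A given point belongs to $x+iy+D$ for a set of $x$ of volume at most $(\gamma/4)^mV$. Therefore
$$\int_A|F(x+iy)|^2dx\le16^mJ_0\gamma^mV\sup_{A+iy+D}e^{\tilde\varphi}.\tag{7}$$
On the other hand, (6) at $z=0$ shows that some $y_0$ with $\|y_0\|<\gamma/4$ satisfies
$$N:=\int_{\mathbb R^m}|F(x+iy_0)|^2dx\ge16^{-m}\gamma^mV.$$
Set $f(z)=N^{-1/2}F(z+iy_0)$ and $J=256^mJ_0$. Then (7) gives (4).

By (7) and Theorem 2.3, we also have $\int|\hat f|^2e^{2r\xi\cdot e}d\xi\le Je^{\varphi_{\max}}$ for every unit vector $e$ of $X$. Sum this over an $\eta$-net of the unit sphere with at most $(3/\eta)^m$ points. Every $\xi$ has a net point with $\xi\cdot e\ge(1-\eta)\|\xi\|_*$, so (5) follows. ∎

### 3.3 The exact error exponent

*Proof of Theorem 1.4.* Let $E$ be the infimum in the statement. It is finite, as a linear disc directed from a point of $\Theta_0$ to a point of $\Theta_1$ shows.

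Suppose $E'$ is achievable. Fix a disc centered in $\Theta_0$ and a compact set $K\subseteq\Theta_1$. Dividing the inequality of Theorem 1.3 by $T$ and letting $T\to\infty$ gives $E'\nu_z(K)\le2\mathbb E\|y\|$. Exhausting $\Theta_1$ by compact sets shows that $E'\le E$.

For the other direction, assume $E>0$. Fix a compact set $K\subseteq\Theta_1$ and $\eta\in(0,1/2]$. Choose $\rho>0$ such that $K'=K+2\rho B\subseteq\Theta_1$. We first build a test for the $\rho$-neighborhood of one point of $\Theta_0$, which we translate to $0$.

By Fatou's lemma and the openness of $\Theta_1$, the function
$$\phi(x+iy)=2\|y\|-E\Pr[x+\mathsf c\,y\in\Theta_1]$$
is upper semicontinuous. Let $u$ be its envelope on $\mathbb C^m$. The definition of $E$ gives $u(0)\ge0$. Also $u(x+iy)\le2\|y\|$ everywhere, and $u\le-E$ on $\Theta_1$.

To localize, take a basis $\xi_1,\dots,\xi_m\in B^*$ and put $v(z)=\sum_j\log|\operatorname{sinc}(\xi_j\cdot z/m)|$. This function is psh, with $v(0)=0$ and $v(x+iy)\le\|y\|$. On $A=\{x\in\mathbb R^m:\|x\|>\rho\}$, it is bounded above by a negative constant. Moreover, $e^v$ is uniformly continuous on $\Omega_1$.

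Let $\varphi=u+\eta v$. For some $b>0$ and a small enough $\gamma\le1/2$:

- $\varphi\le-b$ within distance $2\gamma$ of $A$, because $u\le4\gamma$ there;
- $\varphi\le-E+\eta$ within distance $2\gamma$ of $K'$, by upper semicontinuity and compactness;
- $\varphi(x+iy)\le(2+\eta)\|y\|$ everywhere.

Apply Lemma 3.3 to $M\varphi$, with $r=1/\eta$ and
$$S=M\,\frac{(2+\eta)(r+1)+E}{2(1-\eta)r}=M(1+O(\eta)).$$
The constant $J$ does not depend on $M$. Thus, as $M\to\infty$,
$$\int_A|f|^2=O(e^{-bM}),\qquad\int_{K'}|f|^2=O(e^{-(E-\eta)M}),\qquad\int_{\|\xi\|_*>S}|\hat f|^2=O(e^{-EM}).$$

Run the algorithm of Lemma 3.2 and accept if $\|\hat\theta\|\le2\rho$. If $\|\theta\|\le\rho$, rejection implies $\theta-\hat\theta\in A$, which has probability $o(1)$. If $\theta\in K$, acceptance implies $\theta-\hat\theta\in K'$, which has probability $O(e^{-(E-\eta)M})$.

For the full null hypothesis, construct this test at every point of a finite $\rho/3$-net of $\Theta_0$. First use $\lceil\sqrt M\rceil$ queries to estimate $\theta$ to within $\rho/3$ with error probability $o(1)$. A dilation of any fixed band-limited function does this, by Lemma 3.2. Then run the test for the net point nearest to the estimate.

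The Type-I error is $o(1)$ uniformly on $\Theta_0$. The Type-II bound holds whichever net point is chosen. For large $M$, the total number of queries is $M(1+O(\eta))$. Since $\eta$ is arbitrary, every exponent below $E$ is achievable. ∎

### 3.4 The Hilbert transform

*Proof of Theorem 1.5.* An estimator with accuracy $\varepsilon$ solves the testing problem with gap $3\varepsilon$. It therefore suffices to prove the upper bound for estimation, and the lower bound for testing with any gap $\varepsilon\le1/10$. Write $\kappa=\kappa(X)$.

*Upper bound.* On $\Omega_3$, let $\phi=-1$ where $\|\operatorname{Re}z\|>5\kappa$, and let $\phi=0$ elsewhere. Let $u$ be its envelope. Every disc in $\Omega_3$ centered at $0$ has $\mathbb E\|x\|^2\le9\kappa^2$. Markov's inequality gives $u(0)\ge-9/25\ge-1/2$.

Apply Lemma 3.3 to $\varphi=M(u+1/2)$, with $r=\gamma=1$ and $\eta=1/2$. We have $\varphi\le M/2$ everywhere and $\varphi\le-M/2$ where $\|\operatorname{Re}z\|>5\kappa$. Since $7\kappa\ge5\kappa+2$,
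$$\int_{\|x\|>7\kappa}|f|^2\le C^{4m}e^{-M/2},\qquad\int_{\|\xi\|_*>M}|\hat f|^2\le6^mC^{4m}e^{-M/2}.$$
For a suitable $M=O(m+L)$, the function $f$ is a $(7\kappa,M,\delta/10)$-window. Lemma 3.2 gives the upper bound.

*Lower bound.* Consider a $T$-query test with $\Theta_0=\{0\}$ and $\Theta_1=\{\varepsilon\le\|\theta\|\le1\}$. Take the disc $z(\zeta)=2\varepsilon\zeta e$ for a unit vector $e$. Lemma 3.1 and (2) give $T\ge L/(24\varepsilon)$. Hence $r:=L/(64T)\le\varepsilon$.

Let $u$ be the psh function in (1). Since $|\mathsf c|\le1$ with probability $1/2$, every $y$ with $\|y\|\le r$ satisfies
$$u(x+iy)\le\frac L{32}-\frac L2\,\mathbf 1[\|x\|=2\varepsilon].$$

Let $w$ be an analytic disc that vanishes at a point $\zeta_0$. Run a planar Brownian motion $W_t$ from $\zeta_0$. Stop it at the first time $\sigma$ at which $\|\operatorname{Re}w(W_t)\|=2\varepsilon$, or $\|\operatorname{Im}w(W_t)\|=r$, or $|W_t|=1$. Subharmonicity gives $-L/400\le u(0)\le\mathbb E\,u(w(W_\sigma))$. Therefore
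$$\Pr\big[\|\operatorname{Re}w(W_\sigma)\|=2\varepsilon\big]\le1/8.\tag{8}$$

We now use Burkholder's good-$\lambda$ method [Bur73]. Let $z$ be any disc centered at $0$. Run $W_t$ from $0$ until it reaches the unit circle, and write $z(W_t)=x_t+iy_t$. Put $x^*=\sup_t\|x_t\|$, $y^*=\sup_t\|y_t\|$ and $q=r/(4\varepsilon)$.

For $\lambda>0$, let $\tau$ be the first time at which $\|x_t\|=\lambda$. On the event $x^*\ge\lambda$, the strong Markov property lets us apply (8) to $w=(2\varepsilon/\lambda)(z-z(W_\tau))$. If $x^*\ge2\lambda$ and $y^*<q\lambda$, then after time $\tau$ the real part of $w$ reaches norm $2\varepsilon$ while its imaginary part has norm below $r$. Hence
$$\Pr[x^*\ge2\lambda]\le\tfrac18\Pr[x^*\ge\lambda]+\Pr[y^*\ge q\lambda].$$
Integrating against $2\lambda\,d\lambda$ gives
$$\tfrac14\mathbb E(x^*)^2\le\tfrac18\mathbb E(x^*)^2+q^{-2}\mathbb E(y^*)^2.$$
All terms are finite because $z$ is bounded on the closed disc. Doob's inequality for the submartingale $\|y_t\|$ now yields $\mathbb E\|x\|^2\le32q^{-2}\mathbb E\|y\|^2$. Thus $\kappa\le\sqrt{32}/q=256\sqrt{32}\,T\varepsilon/L$, which is the lower bound. ∎

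## 4 Applications

### 4.1 Lower bounds for diagonal unitaries

Let $n=d-1$ and $U_\theta=\operatorname{diag}(1,e^{i\theta_1},\dots,e^{i\theta_n})$. Take
$$\Theta_0=\{0\},\qquad\Theta_1=\{\theta:\max_j|e^{i\theta_j}-1|>2\varepsilon\}.$$
The input $(|0\rangle+|j\rangle)/\sqrt2$ shows that the channel of $U_\theta$ is at diamond distance at least $|e^{i\theta_j}-1|$ from the identity. Hence tomography, spectrum estimation and certification each solve this testing problem.

**Theorem 4.1.** *Testing $\Theta_0$ against $\Theta_1$ with error probability $\delta$ requires at least $L\log d/(720\varepsilon)$ queries. Without inverses, it requires at least $L(d-1)/(360\varepsilon)$ queries.*

*Proof.* Let $N=\lceil n/3\rceil$. For positive coefficients $c_1,\dots,c_N$ with sum $\sigma$, and for $a\in\{1,i\}$, define
$$g(\zeta)=\sum_{k=1}^Nc_k\zeta^k,\qquad z_j(\zeta)=\frac{10\varepsilon a}{\sigma}\,g\big(e^{2\pi ij/n}\zeta\big)\quad(1\le j\le n).$$
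This disc is centered at $0$. For each $\zeta$ on the unit circle, some $j$ has $e^{2\pi ij/n}\zeta=e^{it}$ with $|t|\le\pi/n$. Since $(N-1)|t|\le\pi/3$,
$$\sigma\ge|g(e^{it})|\ge\sum_kc_k\cos((k-1)t)\ge\sigma/2.$$
Thus $5\varepsilon\le|z_j(\zeta)|\le10\varepsilon$. By Lemma 3.1, with probability at least $1/5$ the coordinate $\theta_j=x_j+\mathsf c\,y_j$ satisfies $2.5\varepsilon\le|\theta_j|\le30\varepsilon<\pi$. In that case $|e^{i\theta_j}-1|\ge2\sin(1.25\varepsilon)>2\varepsilon$. So $\nu_z(\Theta_1)\ge1/5$, and (2) applies.

*With inverses.* The frequencies lie in $\Lambda=\{0,\pm e_1,\dots,\pm e_n\}$, so $h_\Lambda(y)=\|y\|_\infty$. Take $a=1$ and $c_k=1/k$. The classical bound $|\sum_{k\le N}\sin(kt)/k|\le2$ gives $h_\Lambda(y)\le20\varepsilon/\sigma$. Also
$$\sigma\ge\log(N+1)\ge\log\frac{d+2}3\ge\frac13\log d.$$
The first bound follows from (2).

*Without inverses.* The frequencies lie in $\Lambda=\{0,e_1,\dots,e_n\}$, so $h_\Lambda(y)=\max(0,-y_1,\dots,-y_n)$. Take $a=i$ and $c_k=1-k/(N+1)$, so that $\sigma=N/2$. The Fejér kernel $1+2\operatorname{Re}g$ is nonnegative on the circle. Hence $\operatorname{Im}(ig)\ge-1/2$, and $h_\Lambda(y)\le10\varepsilon/N\le30\varepsilon/n$. The second bound follows from (2). ∎

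### 4.2 Spectrum estimation and certification

We first construct a window for the maximum norm in which the dimension and confidence terms are separate.

**Lemma 4.2.** *For $n\ge2$, the space $\ell_\infty^n$ has a $(3,\,O(n+L\log n),\,\delta)$-window that is supported in $[-3,3]^n$ and is symmetric under permutations of the coordinates.*

*Proof.* Put $\ell=\lceil\log_2n\rceil+1$ and $S=24n+2\ell L$. For $0\le k<\ell$, let $s_k=2^{-k}S$ and $N_k=\lfloor s_k/\ell\rfloor$. Define
$$W(t)=\prod_{k=0}^{\ell-1}\operatorname{sinc}(t/s_k)^{N_k},\qquad P(t)=\operatorname{sinc}^2(t)\,W(t).$$
Then $P$ is the characteristic function of a sum of independent centered uniform variables. This sum is bounded in absolute value by $2+\sum_kN_k/s_k\le3$. In particular, $P(t)\ge\cos1>1/2$ for $|t|\le1/3$, so $\int P^2\ge1/6$.

Let $\hat f(\xi)=\prod_{j=1}^n\big(P(\xi_j)/\|P\|_2\big)$. Then $f$ is a symmetric unit vector supported in $[-3,3]^n$. Under the density $|\hat f|^2$, the coordinates $\xi_j$ are independent, each with density at most $6\operatorname{sinc}^4(t)W(t)^2$. We show that $\Pr[\|\xi\|_1>4S]\le\delta$.

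Let $\lambda=1/(4\ell)$ and $Z(t)=\min(|t|,4S)\,\mathbf 1[|t|\ge2S/n]$. If $|t|\ge2S/n$, choose the largest $s_k\le|t|/2$. It exists because $s_{\ell-1}\le S/n$, and it satisfies $s_k\ge Z(t)/4$. Since $|\operatorname{sinc}(t/s_k)|\le1/2$, we get $W(t)^2\le4^{-N_k}\le4e^{-\lambda Z(t)}$. The bound $W^2\le4e^{-\lambda Z}$ is trivial when $Z=0$. Therefore
$$\mathbb E\,e^{\lambda Z(\xi_j)}\le1+\lambda\,\mathbb E\big[Z(\xi_j)e^{\lambda Z(\xi_j)}\big]\le1+24\lambda\int|t|\operatorname{sinc}^4(t)\,dt\le1+48\lambda.$$

Coordinates smaller than $2S/n$ contribute at most $2S$ to $\|\xi\|_1$. So $\|\xi\|_1>4S$ implies $\sum_jZ(\xi_j)\ge2S$. By Markov's inequality, this has probability at most $e^{\lambda(48n-2S)}=\delta$. ∎

*Proof of Theorem 1.7.*

*Upper bound for the spectrum.* As in Hillery and Bužek [HB01], prepare $d$ registers in the totally antisymmetric state. For any orthonormal eigenbasis $v_1,\dots,v_d$ of $U$, this state equals, up to a phase,
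$$\frac1{\sqrt{d!}}\sum_\pi\operatorname{sgn}(\pi)\,|v_{\pi(1)}\rangle\cdots|v_{\pi(d)}\rangle.$$
Let $U_j$ denote $U$ acting on register $j$. For $\xi\in\mathbb R^{2d}$ with $\|\xi\|_1\le1$, put
$$A_\xi=\sum_{j=1}^d\Big(\xi_j\frac{U_j+U_j^\dagger}2+\xi_{d+j}\frac{U_j-U_j^\dagger}{2i}\Big).$$
This is a linear combination of unitaries with total weight at most $1$. Hence $\sum_\xi|\xi\rangle\langle\xi|\otimes A_\xi$ can be block-encoded with $O(1)$ queries, by coherently swapping the selected register into the query position.

The term indexed by $\pi$ is an eigenvector of $A_\xi$ with eigenvalue $\xi\cdot\theta^\pi$. Here $\theta^\pi\in\mathbb R^{2d}$ lists the real and imaginary parts of the eigenvalues of $U$ in the order $\pi$. These terms are orthogonal and are preserved by the ideal evolution. The outcome of Lemma 3.2 is therefore distributed as an estimate of $\theta^\pi$ for a uniformly random $\pi$. Lemma 4.2 and (3), after rescaling $\varepsilon$ and $\delta$ by constants, give $O((d+L\log d)/\varepsilon)$ queries.

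*Lower bound for the spectrum.* By Theorem 4.1, it remains to prove $\Omega(d/\varepsilon)$. On $U=\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_d})$ with $\theta=5\varepsilon b$ and $b\in\{0,1\}^d$, a spectrum estimator determines the parity of $b$. Let $p(\theta)$ be the probability that the resulting $T$-query algorithm answers "odd".

The function $s\mapsto p(5\varepsilon sb)$ is bounded by $1$ and has frequencies at most $10T\varepsilon$ in absolute value. By Bernstein's inequality, its $d$-th derivative is bounded by $(10T\varepsilon)^d$. Its Taylor polynomial of order $d-1$ at $0$, evaluated at $s=1$, is a polynomial in $b$ of degree less than $d$. Such a polynomial is orthogonal to $(-1)^{\sum_jb_j}$, so it cannot approximate parity with error below $1/2$. Hence
$$\delta+\frac{(10T\varepsilon)^d}{d!}\ge\frac12,$$
which gives $T=\Omega(d/\varepsilon)$.

*Certification.* Both lower bounds follow from Theorem 4.1. For any eigenvalue $\lambda$ of $U$, the diamond distance to the identity is at most $2\|U-\lambda I\|$. Under the promise, the spectrum therefore has diameter $0$ or at least $\varepsilon/2$. Spectrum estimation with accuracy $\varepsilon/10$ distinguishes these cases. Its cost is $O(L\log d/\varepsilon)$ when $L\ge d/\log d$. ∎

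### 4.3 Unitary tomography

Let $\mathrm{Herm}_n$ be the space of $n\times n$ Hermitian matrices with the operator norm. Under the pairing $\operatorname{tr}(\Xi A)$, the dual norm is the trace norm $\|\cdot\|_1$.

**Lemma 4.3.** *For $n\ge2$ and $\delta\le1/100$, the space $\mathrm{Herm}_n$ has a $(9,\,O(n^2+L\log n),\,\delta)$-window.*

*Proof.* The window is a product of two functions.

*The first factor.* Let $g_0$ be the square root of the standard Gaussian density on $\mathrm{Herm}_n$. Under $g_0^2$, the usual bound for Gaussian matrices gives $\mathbb E\|A\|=O(\sqrt n)$. The density $|\hat g_0|^2$ is Gaussian with variance $1/4$ in each of $n^2$ coordinates. Under it,
$$\mathbb E\|\Xi\|_1\le\sqrt n\,\big(\mathbb E\operatorname{tr}\Xi^2\big)^{1/2}=n^{3/2}/2.$$
By Markov's inequality, a dilation of $g_0$ is a $(3,S_0,1/12)$-window with $S_0=O(n^2)$. Let $g$ be its truncation. The mass of $|g|^2$ on $\|A\|>3$ is at most $(1+\sqrt2)^2/12<1/2$.

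*The second factor.* Let $f$ be the truncation of the window in Lemma 4.2, with bandwidth $S_1=O(n+L\log n)$. It is symmetric, and $|f|^2$ has mass at most $2\delta$ outside $[-3,3]^n$. For $\lambda\in\mathbb C^n$, define
$$G(\lambda)=\int_{[-6,6]^n}f(w-\lambda)\,\overline{f(w-\bar\lambda)}\,dw.$$
This function is entire and symmetric. The Cauchy–Schwarz inequality gives $|G(\lambda)|\le e^{2S_1\|\operatorname{Im}\lambda\|_\infty}$. For real $\lambda$, we have $G(\lambda)\ge1-2\delta$ if $\|\lambda\|_\infty\le3$, and $0\le G(\lambda)\le2\delta$ if $\|\lambda\|_\infty>9$.

For a complex $n\times n$ matrix $Z$, let $\Gamma(Z)$ be the value of $G$ at the eigenvalues of $Z$. The homogeneous Taylor components of $G$ are symmetric polynomials. At the eigenvalues of $Z$, they are therefore polynomials in the entries of $Z$. Their sum converges locally uniformly, so $\Gamma$ is entire.

Let $A,Y$ be Hermitian, and let $v$ be a unit eigenvector of $A+iY$. Its eigenvalue has imaginary part $\langle v|Y|v\rangle$, which is at most $\|Y\|$ in absolute value. Hence
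$$|\Gamma(A+iY)|\le e^{2S_1\|Y\|}.$$

*The product.* Let $F=g\Gamma$ and $S=S_0+2S_1$. Then $F$ is entire, and $\|F(\cdot+iY)\|_2\le e^{S\|Y\|}$. By Theorem 2.3,
$$\int|\hat F(\Xi)|^2e^{-2\operatorname{tr}(\Xi Y)}d\Xi\le e^{2S\|Y\|}\qquad\text{for every }Y\in\mathrm{Herm}_n.$$
Replace $Y$ by $tY$ and let $t\to\infty$, for $Y$ in a countable dense set. This shows that $\hat F$ vanishes almost everywhere on $\|\Xi\|_1>S$.

Finally, $\|F\|_2^2\ge(1-2\delta)^2/2\ge1/4$, while $\int_{\|A\|>9}|F|^2\le4\delta^2$. Since $16\delta^2\le\delta$, the function $F/\|F\|_2$ is the required window. ∎

*Proof of Theorem 1.6.*

*Lower bounds.* By [HKOT23, Theorem 1.2], tomography with diamond error below $\varepsilon<1/8$ and success probability $2/3$ requires $\Omega(d^2/\varepsilon)$ queries, even with controlled and inverse access. Together with Theorem 4.1, this gives both lower bounds.

*Upper bound without inverses.* By [QFT26, Theorem 7.6], $O(d(d+L)/\varepsilon)$ applications of $U$ suffice for accuracy $\varepsilon$ and error probability $\delta$.

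*Upper bound with inverses.* Let $n=2d$ and
$$\theta=\begin{pmatrix}0&U\\U^\dagger&0\end{pmatrix}\in\mathrm{Herm}_n.$$
This matrix is unitary and can be applied with two controlled queries. Let $\Xi=\sum_{k=1}^n\mu_k|v_k\rangle\langle v_k|$ be the spectral decomposition of a matrix with $\|\Xi\|_1\le1$. Define the unit vectors
$$|a_\Xi\rangle=\sum_k\sqrt{|\mu_k|}\,|v_k\rangle|k\rangle+\sqrt{1-\|\Xi\|_1}\,|v_1\rangle|0\rangle,$$
$$|b_\Xi\rangle=\sum_k\operatorname{sgn}(\mu_k)\sqrt{|\mu_k|}\,|v_k\rangle|k\rangle+\sqrt{1-\|\Xi\|_1}\,|v_1\rangle|n+1\rangle.$$
Then $\langle b_\Xi|(\theta\otimes I)|a_\Xi\rangle=\operatorname{tr}(\Xi\theta)$. Controlled on $\Xi$, prepare $|a_\Xi\rangle$, apply $\theta$, and undo the preparation of $|b_\Xi\rangle$. This block-encodes $\sum_\Xi\operatorname{tr}(\Xi\theta)|\Xi\rangle\langle\Xi|$ with two queries.

Apply Lemma 4.3 and (3), with $\delta/11$ in place of $\delta$. Using $O((d^2+L\log d)/\varepsilon)$ queries, we obtain $\hat\theta$ with $\|\hat\theta-\theta\|\le\varepsilon/4$, except with probability $\delta$. Output a unitary $\hat U$ nearest in operator norm to the upper-right block of $\hat\theta$. Then $\|\hat U-U\|\le\varepsilon/2$, so the two channels are within $\varepsilon$ in diamond norm. ∎
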